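\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\BR}{\mathbb{R}}
\newcommand{\CS}{\mathcal{S}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dia}{dia}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator*{\argmin}{argmin}

\title{Weighted total variation based convex clustering:\\ a short proof of exact clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex clustering groups data by minimizing a least squares term plus a total variation penalty. For the sum-of-$\ell_1$-norm penalty with Gaussian weights, Xu, Xia and Ji showed that suitable parameters recover the clusters exactly, provided that the distances between clusters exceed all cluster diameters and the cluster means differ in every coordinate. Their proof constructs a dual certificate, as does the shorter route through a later theorem of Sun, Toh and Yuan. This paper gives a direct proof of about one page. In one column of the minimizer, lower the largest values on a cluster, or raise the smallest. The two resulting inequalities show both that the cluster is fused and that it stays near its mean. The proof treats any number of clusters at once, gives explicit parameters, and removes the assumption on the means.
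\end{abstract}

\section{Introduction}
In data clustering one is given $m$ feature vectors in $\BR^n$, stored as the rows $A_1,\dots,A_m$ of a matrix $A$, and has to sort them into groups of mutually close vectors. The $k$-means model does so by approximating $A$ with a matrix $X$ that has at most $k$ distinct rows. This constraint is not convex, which has led to the study of convex substitutes for it.

\subsection{TV-based convex relaxation}
Pelckmans \emph{et al.}~\cite{PDSD}, Lindsten \emph{et al.}~\cite{LOL} and Hocking \emph{et al.}~\cite{HJBV} penalize the total variation (TV) of $X$ instead, that is, a sum of norms of differences of rows. Two observations are put in the same group when their rows in the minimizer are equal. With the $\ell_1$-norm and weights $w_{ij}=w_{ji}\ge0$, the model is
\begin{equation}\label{eq:model}
\widehat X=\argmin_{X\in\BR^{m\times n}}\ \|A-X\|_F^2+\sum_{i<j}w_{ij}\|X_i-X_j\|_1 .
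\end{equation}
The objective is continuous, coercive and strictly convex, so $\widehat X$ exists and is unique.

For equal weights and the $\ell_2$-norm, conditions for exact recovery were found by Zhu \emph{et al.}~\cite{ZXLY} for two clusters and by Panahi \emph{et al.}~\cite{PDJB} for $k$ clusters. Xu, Xia and Ji~\cite{XXJ} studied \eqref{eq:model} with the Gaussian weights
\begin{equation}\label{eq:weights}
w_{ij}=c\,\gamma_{ij},\qquad \gamma_{ij}=e^{-r\|A_i-A_j\|_2^2},\qquad c,r>0 .
\end{equation}
Their main theorem states that some choice of $c,r$ recovers the clusters $\CS^{(0)},\dots,\CS^{(k-1)}$ exactly, if
\begin{equation}\label{eq:sep}
\min_{s\ne t}\dist(\CS^{(s)},\CS^{(t)})>\max_s\dia(\CS^{(s)})
\end{equation}
and any two cluster means differ in every coordinate. For $k=2$ they state it without the condition on the means.

\subsection{Motivations and contributions}
The reason to expect this theorem is simple. Under \eqref{eq:sep}, the weights inside clusters can be made very large while those between clusters are very small. Each cluster should then collapse to a point close to its own mean. The existing proofs are less direct: they build a candidate solution and certify it with a dual variable for every pair of rows (see Section~\ref{sec:related}).

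We argue on the minimizer itself. Fix a column and a cluster, and lower the largest entries of $\widehat X$ there by a small amount. The objective cannot decrease, which gives one inequality. Raising the smallest entries gives its mirror image. The sum of the two forces the entries to be equal. Once they are equal, the same two inequalities bound their distance from the cluster mean. This is Lemma~\ref{lem:main}, and it is the only step in which optimality is used. The proof involves no duality, subdifferentials or auxiliary optimization problem, and it relies on no result from the literature.

\subsection{Notations and definitions}
The rows of $A$ are taken from sets $\CS^{(0)},\dots,\CS^{(k-1)}\subset\BR^n$, where $k\ge2$ and each set contributes at least one row. Let $I_s$ be the set of indices of the rows from $\CS^{(s)}$, and let $m_s=|I_s|$. For numbers or vectors $z_i$ and a nonempty index set $J$, write $\avg_J z=|J|^{-1}\sum_{i\in J}z_i$. The mean of the $s$-th cluster is $\mu_s=\avg_{I_s}A$. Distances and diameters of sets are Euclidean:
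\[
\dist(\CS,\CS')=\inf_{x\in\CS,\,y\in\CS'}\|x-y\|_2,\qquad \dia(\CS)=\sup_{x,y\in\CS}\|x-y\|_2 .
\]
We abbreviate
\[
d=\min_{s\ne t}\dist(\CS^{(s)},\CS^{(t)}),\qquad l_s=\dia(\CS^{(s)}),\qquad l=\max_s l_s ,
\]
so that \eqref{eq:sep} reads $d>l$.

\section{Main results}
\begin{definition}[exact clustering property]
A matrix $X\in\BR^{m\times n}$ has the \emph{exact clustering property} if $X_i=X_j$ holds precisely when $i$ and $j$ lie in the same set $I_s$.
\end{definition}

Throughout this section, $\widehat X$ is the minimizer of \eqref{eq:model} with the weights \eqref{eq:weights}.

\subsection{Clustering data with $k$ clusters}
The following statement contains both the $2$-cluster theorem and the $k$-cluster theorem of \cite[Section 2.1]{XXJ}. Its proof is in Appendix~\ref{app:main}.

\begin{theorem}[Exact clustering for $k\ge2$ clusters]\label{thm:main}
Suppose that the separation condition \eqref{eq:sep} holds. Then $\widehat X$ has the exact clustering property for suitable $c,r>0$. Explicitly, with $\delta=\sqrt{(d^2-l^2)/n}$, it suffices to take
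\begin{equation}\label{eq:choice}
r\ge\frac{\ln\bigl(m(1+l/\delta)\bigr)}{d^2-l^2}\qquad\text{and}\qquad c=\frac{\delta}{m}\,e^{rd^2}.
\end{equation}
\end{theorem}

\begin{remark}
Nothing is assumed about the cluster means. The parameters \eqref{eq:choice} depend only on $m,n,d,l$, so one choice serves all samples of size $m$ from the given sets, whatever the cluster sizes.
\end{remark}

The theorems of \cite{XXJ} are accompanied by intervals of admissible values of $c$. The same argument yields such an interval. Put
\[
N_s=m_se^{-rl_s^2}-2(m-m_s)e^{-rd^2},\qquad
\eta_s=\frac1{m_s}\sum_{i\in I_s}\sum_{j\notin I_s}\gamma_{ij}.
\]
Under \eqref{eq:sep}, $N_s>0$ is equivalent to $r>(d^2-l_s^2)^{-1}\ln\bigl(2(m-m_s)/m_s\bigr)$.

\begin{proposition}[Range of feasible parameters]\label{prop:range}
Suppose that \eqref{eq:sep} holds and that $N_s>0$ whenever $m_s\ge2$. Then $\widehat X$ has the exact clustering property for every $c>0$ with $\underline\kappa(r)\le c<\overline\kappa(r)$, where
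\[
\underline\kappa(r)=\max_{s:\,m_s\ge2}\frac{2l_s}{N_s},\qquad
\overline\kappa(r)=\min_{s\ne t}\frac{2\|\mu_s-\mu_t\|_\infty}{\eta_s+\eta_t},
\]
and an empty maximum is $0$. Moreover, $\overline\kappa(r)-\underline\kappa(r)\to\infty$ as $r\to\infty$.
\end{proposition}

Appendix~\ref{app:range} proves this and checks that the interval contains those established in \cite{XXJ}.

\subsection{Clustering data drawn from stochastic distributions}
In the stochastic ball model, each row of the $s$-th cluster has the form $\theta_s+u$. Here $\theta_s$ is a fixed center, and $u$ follows a rotation-invariant law on the closed unit ball. We assume that this law has no atom on the unit sphere. That is automatic for $n\ge2$, and it also follows from the continuity of the marginals used in \cite{XXJ}. The result of \cite{XXJ} for this model is then immediate.

\begin{corollary}
If $\|\theta_s-\theta_t\|_2\ge4$ for all $s\ne t$, then almost surely $\widehat X$ has the exact clustering property for suitable $c,r>0$.
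\end{corollary}

\begin{proof}
Let $\CS^{(s)}$ be the finite set of sampled points of the $s$-th cluster, so that $l\le2$. If $e$ is the unit vector pointing from $\theta_s$ to $\theta_t$, then
\[
\|(\theta_t+u')-(\theta_s+u)\|_2\ge4+\langle u',e\rangle-\langle u,e\rangle>2
\]
unless $u=e$, which has probability zero. Hence $d>l$ almost surely, and Theorem~\ref{thm:main} applies.
\end{proof}

The application to Gaussian mixtures in \cite{XXJ} rests on separate tail estimates, which we do not revisit.

\subsection{Connections to other related works on convex clustering}\label{sec:related}
The proof of Xu, Xia and Ji~\cite{XXJ} centers the data and rewrites the problem in terms of all pairwise differences, subject to linear constraints. It then constructs dual variables, first between clusters and then inside them, using three lemmas from \cite{ZXLY}. The constructions for $k=2$ and $k=3$ are different, and larger $k$ is left to the same method.

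The shortest earlier route that we know is through the recovery theorem of Sun, Toh and Yuan~\cite[Theorem 5]{STY}, which builds on \cite{PDJB}. It implies the $k$-cluster theorem of \cite{XXJ} when one inserts the weights \eqref{eq:weights} and takes $r$ large. Its proof introduces a second optimization problem on the $k$ centroids and separates the solutions of that problem by subgradient conditions. It then extends those subgradients to all pairs of rows by an explicit formula, and verifies the norm bounds and the stationarity equations. Lemma~\ref{lem:main} replaces all of these steps by one perturbation. The theorem of \cite{STY} is more general in other respects: it covers every $\ell_p$-norm, and its lower threshold is finer than $\underline\kappa$. Its upper threshold for $p=1$ is $\overline\kappa$, after normalization. So for distinct means, Proposition~\ref{prop:range} is new only in its proof.

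The closest precedent for our method is the work of Chi and Steinerberger~\cite{CS} on tree-structured weights. They prove fusion by moving an extreme point of a group, and their geometric lemma adds the contributions of two opposite extreme points. Their argument also uses an a priori energy bound. It gives no precise thresholds, and it does not exclude collisions between different groups. The observation made here is that, for the $\ell_1$-norm, keeping the data terms in the two extremal inequalities gives fusion and separation together, with explicit constants.

The other ingredients are standard. The splitting of \eqref{eq:model} into columns is used in \cite{HJBV,RM}. Level set arguments are classical for TV minimization~\cite{CD}, and a similar one-sided perturbation appears in Zhang's analysis of TV denoising on a grid~\cite[Lemma A.2]{Zha}. For equal weights, Jiang, Vavasis and Zhai~\cite{JVZ} also treat one cluster at a time, by means of multipliers. Koo and Molstad~\cite{KM} recently obtained a recovery interval for a non-convex, angle-based model from separate fusion and separation lemmas.

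\section{Conclusion}
Exact clustering for the weighted sum-of-$\ell_1$-norm model follows from perturbing the extreme values of the minimizer on each cluster. Since the other clusters enter only through the total weight attached to them, their number plays no role in the proof. The separation condition \eqref{eq:sep} alone is sufficient.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
The proof has two steps: (1) a set of rows joined by large weights is fused near its mean; (2) with the parameters \eqref{eq:choice}, this applies to every cluster, and the means are too far apart for two clusters to meet.

\subsection{Fusion of one cluster}
\begin{lemma}\label{lem:main}
Let $\widehat X$ minimize \eqref{eq:model} with arbitrary weights $w_{ij}=w_{ji}\ge0$. Let $I$ be a nonempty set of row indices, and put $b_i=\sum_{j\notin I}w_{ij}$ for $i\in I$. Suppose that $\lambda,\beta\ge0$ are such that $b_i\le\beta$ on $I$ and
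\[
\|A_i-A_j\|_\infty\le\lambda,\qquad w_{ij}\ge\alpha:=\frac{2(\lambda+\beta)}{|I|}\qquad\text{for all distinct } i,j\in I .
\]
Then the rows $\widehat X_i$, $i\in I$, all equal one vector $v$, and $\|v-\avg_IA\|_\infty\le\frac12\avg_I b$.
\end{lemma}

\begin{proof}
The objective is a sum over columns. So if $x$ and $a$ are corresponding columns of $\widehat X$ and $A$, then $x$ minimizes
\[
f(x)=\sum_i(a_i-x_i)^2+\sum_{i<j}w_{ij}|x_i-x_j| .
\]
Let $x^+$ and $x^-$ be the largest and smallest values of $x$ on $I$, and put
\[
U=\{i\in I: x_i=x^+\},\qquad L=\{i\in I: x_i=x^-\}.
\]
Subtract a small $\varepsilon>0$ from $x_i$ for all $i\in U$. For such $i$, the distance $|x_i-x_j|$ is unchanged if $j\in U$, drops by $\varepsilon$ if $j\in I\setminus U$, and grows by at most $\varepsilon$ if $j\notin I$. Since $f$ cannot decrease,
\[
0\le\sum_{i\in U}\Bigl(2\varepsilon(a_i-x^+)+\varepsilon^2-\varepsilon\alpha|I\setminus U|+\varepsilon b_i\Bigr).
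\]
Dividing by $\varepsilon|U|$ and letting $\varepsilon\to0$ gives the first inequality below. The second follows on replacing $(a,x)$ by $(-a,-x)$:
\begin{equation}\label{eq:two}
\begin{aligned}
2(x^+-\avg_U a)+\alpha|I\setminus U|&\le\avg_U b,\\
2(\avg_L a-x^-)+\alpha|I\setminus L|&\le\avg_L b.
\end{aligned}
\end{equation}
Suppose that $x^+>x^-$. Then $U$ and $L$ are disjoint, so $|I\setminus U|+|I\setminus L|\ge|I|$. Also $\avg_Ua-\avg_La\le\lambda$. Adding the two inequalities therefore gives
\[
2(x^+-x^-)\le2\lambda+2\beta-\alpha|I|=0,
\]
a contradiction. Hence $x^+=x^-$ and $U=L=I$. Now \eqref{eq:two} says that $2|x^+-\avg_Ia|\le\avg_Ib$. This holds in every column, which proves the lemma.
\end{proof}

\subsection{Separation of the clusters}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $c,r$ as in \eqref{eq:choice}, and let $I=I_s$. Every weight between two clusters is at most $ce^{-rd^2}=\delta/m$, so $b_i<\delta$ on $I$. If $i,j\in I$ are distinct, then $|I|\ge2$ and
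\[
w_{ij}\ge\frac{\delta}{m}\,e^{r(d^2-l^2)}\ge l+\delta\ge\frac{2(l+\delta)}{|I|}.
\]
By Lemma~\ref{lem:main} with $\lambda=l$ and $\beta=\delta$, the rows of $\widehat X$ indexed by $I_s$ equal one vector $v_s$ with $\|v_s-\mu_s\|_\infty<\delta/2$. Thus $v_s\ne v_t$ for $s\neq t$, provided that
\begin{equation}\label{eq:means}
\|\mu_s-\mu_t\|_\infty\ge\delta .
\end{equation}
To prove \eqref{eq:means}, take $i,i'\in I_s$ and $j,j'\in I_t$. Expanding the squares shows that
\begin{align*}
2\langle A_i-A_j,\,A_{i'}-A_{j'}\rangle
&=\|A_i-A_{j'}\|_2^2+\|A_{i'}-A_j\|_2^2-\|A_i-A_{i'}\|_2^2-\|A_j-A_{j'}\|_2^2\\
&\ge2(d^2-l^2).
\end{align*}
Averaging over all $i,i',j,j'$ gives $\|\mu_s-\mu_t\|_2^2\ge d^2-l^2=n\delta^2$, and \eqref{eq:means} follows.
\end{proof}

\section{Proof of Proposition~\ref{prop:range}}\label{app:range}
This appendix is not needed for Theorem~\ref{thm:main}.

\begin{proof}[Proof of Proposition~\ref{prop:range}]
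Apply Lemma~\ref{lem:main} with $I=I_s$, $\lambda=l_s$ and $\beta=c(m-m_s)e^{-rd^2}$. If $m_s=1$, there is no pair to check. If $m_s\ge2$, the inequality $cN_s\ge2l_s$ is the same as $ce^{-rl_s^2}\ge2(\lambda+\beta)/m_s$, so the weights are large enough. Hence the rows indexed by $I_s$ equal one vector $v_s$ with $\|v_s-\mu_s\|_\infty\le c\eta_s/2$. For $c<\overline\kappa(r)$ these vectors are distinct, by the triangle inequality.

Finally, $\eta_s<me^{-rd^2}$ and \eqref{eq:means} give
\begin{equation}\label{eq:upper}
\overline\kappa(r)>\frac{e^{rd^2}}{m}\min_{s\ne t}\|\mu_s-\mu_t\|_\infty\ge\frac{\delta}{m}\,e^{rd^2},
\end{equation}
whereas $\underline\kappa(r)=O(e^{rl^2})$ as $r\to\infty$. Since $d>l$, the difference tends to infinity.
\end{proof}

\begin{remark}[Comparison with the ranges in \cite{XXJ}]
Let each $\CS^{(s)}$ consist of its sampled points. This can only enlarge the intervals of \cite{XXJ}, and it makes $e^{-rd^2}$ the largest $\gamma_{ij}$ between clusters. The lower endpoint in \cite{XXJ} is the maximum of
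\[
\frac{m_s\epsilon_s\,l_s}{m_s\gamma_{ij}-4(m-m_s)e^{-rd^2}},\qquad
\epsilon_s=\frac{8(m-m_s)(m_s-1)+4m_s^2}{m\,m_s^2},
\]
over all $s$ and all pairs $i\ne j$ in a common cluster. The proof there requires all these denominators to be positive. For $m_s\ge2$ we have $m_s\epsilon_s\ge4$. Taking a pair at distance $l_s$ then shows that $N_s>0$ and that this endpoint is at least $2\underline\kappa(r)$.

For $k$ clusters, the upper endpoint in \cite{XXJ} is
\[
\frac{e^{rd^2}}{3m}\,\min_{s\ne t}\,\min_{1\le q\le n}|(\mu_s-\mu_t)_q| ,
\]
which is less than $\overline\kappa(r)/3$ by \eqref{eq:upper}. For two clusters it is at most $2\|\mu_0-\mu_1\|_\infty/(m\rho)$, where $\rho$ is the average of $\gamma_{ij}$ over $I_0\times I_1$. This bound equals $\overline\kappa(r)$, because $\eta_0+\eta_1=m\rho$.

The two-cluster interval is printed in \cite{XXJ} with its right endpoint included, but the proof there uses a strict inequality, and strictness is needed. Indeed, for $A=(0,1)^T$ and $c=\overline\kappa(r)=e^r$, the objective is
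\[
x_1^2+(x_2-1)^2+|x_2-x_1|\ \ge\ (x_1-\tfrac12)^2+(x_2-\tfrac12)^2+\tfrac12 ,
\]
with equality at $x_1=x_2=\frac12$, so the two clusters merge.
\end{remark}

\end{document}
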